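\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{paralist}

\newcommand{\Dist}{\mathcal{D}}
\newcommand{\Supp}{\mathit{Supp}}
\newcommand{\val}{\mathop{\mathrm{val}}}
\newcommand{\vote}{\mathit{vote}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Cell}{\mathit{Cell}}
\newcommand{\Exp}{\mathbb{E}}
\renewenvironment{proof}{\par\noindent\textbf{Proof.}}{\hfill$\diamond$\par\medskip}

\title{Voting on Probabilistic Replicas: The Masking Fault-Tolerance of N-Modular Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Voting on Probabilistic Replicas}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The stochastic masking game of Castro, D'Argenio, Putruele and Demasi measures fault-tolerance by the expected number of milestones reached before a failure. We ask how many milestones N-modular redundancy can guarantee when the replicated module is itself probabilistic. In our model, $N$ replicas draw their next states independently, a fully informed Refuter injects faults, and a reliable finite-state voter, which may toss coins but sees only the replicas, selects a state. Every non-faulty action is a milestone, and guarantees are taken over all modules with $d\ge2$ states.
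If each replica is exposed to faults independently with probability $q\le 1/2$ per step, replication is essentially useless: one copy guarantees $1/q$ milestones, and no voter guarantees $1/q+1$, for any $N$. If at most $f\ge1$ replicas are corrupted per step, no voter masks the faults of every module, and the best guarantee exceeds $N/(2f(d-1))$ by a number between $1$ and $3$. In this second model, the best guarantee of a voter with $K\ge d$ states is $\Theta(1+\min\{N,K(\sqrt N+f)\}/(fd))$.
\end{abstract}

\section{Introduction}\label{sec:intro}

N-modular redundancy (NMR) masks faults by running $N$ copies of a module and voting on their results~\cite{vN56}. For deterministic modules it is very effective. Majority voting on $2f+1$ copies masks $f$ faults, and under sufficiently rare independent faults the time to failure is exponential in $N$. These facts depend on the correct copies agreeing with each other. If the module makes its own random choices, the correct copies disagree, and a voter cannot tell a fault from an unlucky draw. The usual advice is to make the replicas deterministic~\cite{Poledna,Schneider}, for instance by feeding them a common random source. This requires access to the randomness inside the module.

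Castro et al.~\cite{CDPD22,CDDP23}, extending their work on non-probabilistic systems~\cite{CDDP19}, defined what it means for a probabilistic system to mask faults. They also gave a measure for systems that eventually fail: the expected number of \emph{milestones} in a stochastic game between a Verifier and a Refuter. The three case studies in~\cite{CDPD22} are all instances of NMR. In each of them the correct copies hold the same value, and probabilities only govern faults and refreshing. The framework, however, is meant to cover randomized algorithms too. This suggests a question: \emph{how many milestones can voting guarantee when the replicated module is probabilistic, and which voter is best?}

We answer it for the following architecture. At each step the replicas start from the voted state and take the same transition independently. The Refuter, who sees the whole state as in~\cite{CDPD22}, may then corrupt some of them. The voter is a fault-free probabilistic automaton that reads the states of the replicas, but not the action. It may have memory, treat the replicas asymmetrically, and output a state that no replica holds. Its \emph{guarantee} is its worst value over all modules with $d\ge2$ states, where every non-faulty action is a milestone.

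Our contributions for this architecture are as follows.
\begin{inparaenum}[(1)]
\item We reduce the best guarantee to a one-step quantity, the hazard of a voting rule (Sec.~\ref{sec:nmr}).
In Sec.~\ref{sec:quant},
\item we show that, under independent faults of probability $q\le1/2$, no amount of replication guarantees one more milestone than a single copy;
\item we determine the best guarantee under $f$ faults per step, which is about $N/(2f(d-1))$, up to an interval of length $2$;
\item we show that, for $N>2f$, a random order statistic is within $4$ milestones of optimal for every bound on the branching, while still masking $f$ faults in deterministic modules; and
\item we determine, up to absolute constants, how the guarantee under $f$ faults depends on the number $K\ge d$ of states of the voter.
\end{inparaenum}
For $K<d$ our two bounds differ by a factor $O(d/K)$. All proofs are in the Appendix.

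\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. For a finite set $S$, $\Dist(S)$ is the simplex of distributions on $S$, $\Delta_s$ is the Dirac distribution at $s$, and $\Supp(\mu)$ is the support of $\mu$. The law of $N$ independent samples from $\mu$ is $\mu^N$. A \emph{coupling} for $(\mu,\mu')$ is a joint distribution with these marginals. Distances between words are Hamming distances. For $x\in[d]^N$, $n_y(x)$ and $n_{\le y}(x)$ count the entries equal to $y$ and at most $y$, respectively. We set $1/0=\infty$. Constants hidden by $O$ and $\Theta$ are absolute.

A \emph{probabilistic transition system} (PTS) is a tuple $A=(S,\Sigma,\to,s_0)$ with finite sets of states, of actions, and of transitions ${\to}\subseteq S\times\Sigma\times\Dist(S)$. Every state has a transition. An \emph{implementation} $A'$ is a PTS whose actions are those of $\Sigma$ and an additional action $\mathtt{fault}$.

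The \emph{masking game}~\cite{CDPD22} is played on pairs $(s,s')$ of states of $A$ and $A'$, starting from the initial ones. The Refuter picks a transition of $s$ or of $s'$. If its action is in $\Sigma$, the Verifier answers with an equally labelled transition of the other state. A fault is answered with $\Delta_s$. The Verifier also picks a coupling of the two distributions, from which the next pair is drawn. If she has no answer, the play moves to an absorbing error vertex. We say that $A'$ \emph{masks} its faults, written $A\preceq_m A'$, if she can surely avoid the error.

A Refuter's strategy is \emph{fair} if, against every Verifier and almost surely, each move available at an infinitely often visited pair is played there infinitely often. The game is \emph{almost-sure failing under fairness} if every fair strategy reaches the error almost surely against every Verifier. A \emph{milestone} is an answered move with an action in $\Sigma$, and
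\[
\val(A,A')=\sup_{\text{Verifier}}\ \inf_{\text{fair Refuter}}\ \Exp[\text{number of milestones}].
\]
In~\cite{CDPD22} rewards are attached to the moves played in the implementation. We count the moves in both models, so that the Refuter cannot avoid a reward by changing sides. Counting also the final, unanswered move would add $1$ to all our values. Each of our bounds is witnessed by one memoryless strategy that works against all opponents. So the bounds also hold with $\sup$ and $\inf$ exchanged, and for the memoryless game of~\cite{CDPD22}.

\section{Replication of Probabilistic Modules}\label{sec:nmr}

In this section we define the replicated implementation of a module, and reduce its masking game to the analysis of a single vote.

\subsection{The architecture.}

Fix $N\ge1$ and $d\ge2$. A \emph{module} is a PTS with state set $S=[d]$.

\begin{definition}
A \emph{rule} of size $K$ is a pair $R=(\varphi,p)$, where $\varphi=(\varphi_1,\dots,\varphi_K)$ is a list of functions $\varphi_k:S^N\to S$ and $p\in\Dist([K])$. A \emph{voter} $W$ with $K$ states consists of such a list $\varphi$, an initial law $p_\iota\in\Dist([K])$, and update laws $p_{k,x}\in\Dist([K])$ for $k\in[K]$ and $x\in S^N$. The \emph{rules of $W$} are $(\varphi,p_\iota)$ and all $(\varphi,p_{k,x})$. The voter whose only rule is $R$ is denoted by $W_R$.
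\end{definition}

In state $k$, a voter that reads $x$ outputs $\varphi_k(x)$ and draws its next state from $p_{k,x}$. A classical voter has $K=1$.

An \emph{exposure} is a family $E$ of subsets of $[N]$. It lists the sets of replicas that the Refuter may overwrite. A \emph{fault model} is a distribution $\beta$ on exposures. We study two fault models.
\begin{itemize}
\item \emph{$q$-independent faults:} $E=\{B\}$, where $B$ contains each replica independently with probability $q$.
\item \emph{$f$-bounded faults}, for an integer $f\ge1$: $E$ always consists of all sets of at most $f$ replicas.
\end{itemize}

\begin{definition}
Let $A$ be a module, $W$ a voter and $\beta$ a fault model. The states of the \emph{replicated implementation} $A^W$ are an initial state $\iota$ and the \emph{configurations} $c=(x,k,E)$, with $x\in S^N$, $k\in[K]$ and $E$ an exposure. Let $\vote(\iota)=s_0$, $\vote(c)=\varphi_k(x)$ and $p_c=p_{k,x}$. The \emph{variants} of $c$ are $x$ and all words that agree with $x$ outside some $B\in E$. The transitions are
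\begin{align*}
c&\xrightarrow{e}\mu^N\otimes p_c\otimes\beta
 &&\text{if }\vote(c)\xrightarrow{e}\mu\text{ in }A\text{ (also for $c=\iota$)},\\
(x,k,E)&\xrightarrow{\mathtt{fault}}\Delta_{(x',k,\emptyset)}
 &&\text{if $E\ne\emptyset$ and $x'$ is a variant of $(x,k,E)$}.
\end{align*}
\end{definition}

Thus all replicas are repaired at every step, and the faults of one step form a single transition.

\begin{example}\label{ex:cell}
We add randomized writes to the memory cell of~\cite{CDPD22}. For a finite $P\subseteq\Dist(S)$, the module $\Cell(P)$ has in each state $s$ a read $s\xrightarrow{\mathtt r_s}\Delta_s$ and, for each $\mu\in P$, a write $s\xrightarrow{\mathtt w_\mu}\mu$. Let $d=2$, and let $P$ consist of $\Delta_1$, $\Delta_2$ and the fair coin. The majority of three fair coins is fair, so triple redundancy with majority voting is correct in the absence of faults. But after a random write the replicas are unanimous only with probability $1/4$. Otherwise one fault changes the result of the next read.
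\end{example}

For a given fault model, the best guarantees are
\[
\Opt_K=\sup_{W\text{ with $K$ states}}\ \inf_{A}\ \val(A,A^W)
\qquad\text{and}\qquad \Opt=\sup_K\Opt_K .
\]

\subsection{A characterization in terms of a single vote.}

\begin{definition}
A configuration $(x,k,E)$ is \emph{stable with value $y$} if $\varphi_k(x')=y$ for all its variants $x'$. The state $\iota$ is stable with value $s_0$. For a rule $R=(\varphi,p)$, let $a_y(\mu)$ be the probability that a configuration drawn from $\mu^N\otimes p\otimes\beta$ is stable with value $y$. The \emph{hazard} of $R$ at $\mu$ is
\[
h(R,\mu)=1-\sum_{y\in S}\min\{\mu(y),a_y(\mu)\}.
\]
\end{definition}

A small hazard requires the vote to be both stable and correctly distributed.

\begin{theorem}\label{thm:red}
For every fault model the following hold.
\begin{enumerate}[(a)]
\item If $h(R,\mu)\le h$ for all distributions $\mu$ occurring in $A$, then $\val(A,A^{W_R})\ge1/h$. If $h=0$, then $A\preceq_m A^{W_R}$.
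\item Let $A=\Cell(P)$ and $h>0$. If each rule $R$ of $W$ has some $\mu\in P$ with $h(R,\mu)\ge h$, then the game for $A$ and $A^W$ is almost-sure failing under fairness, and $\val(A,A^W)\le1/h$.
\end{enumerate}
Consequently $1/\Opt_K=\min_R\max_{\mu\in\Dist(S)}h(R,\mu)$, where $R$ has size $K$.
\end{theorem}

In particular, remembering earlier votes does not improve the guarantee. In Example~\ref{ex:cell} with $1$-bounded faults, the hazard is $3/4$ at the fair coin and $0$ at the Dirac distributions. The value is therefore $4/3$.

Since $\|\mu^N-\nu^N\|_1\le N\|\mu-\nu\|_1$, every rule satisfies $|h(R,\mu)-h(R,\nu)|\le(N+1)\|\mu-\nu\|_1$. So if $P$ is a sufficiently fine net in $\Dist(S)$, the single module $\Cell(P)$ witnesses our upper bounds up to an arbitrarily small error, even against voters designed for it.

One may suspect that the hazard only reflects the strictness of bisimulation, since a fault may replace one plausible sample by another. In fact it is visible to a user who just reads the cell. Let $\mathit{bias}(R,\mu)$ be the largest total variation distance between $\mu$ and the law of the vote, over all ways of choosing a variant of each configuration drawn from $\mu^N\otimes p\otimes\beta$.

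\begin{proposition}\label{prop:bias}
For every fault model, $\mathit{bias}(R,\mu)\le h(R,\mu)\le5\,\mathit{bias}(R,\mu)$.
\end{proposition}

\section{Quantifying the Tolerance of the Best Voter}\label{sec:quant}

\subsection{Independent faults.}

A single unprotected copy has hazard $q$. The next theorem says that this can hardly be improved.

\begin{theorem}\label{thm:indep}
Consider $q$-independent faults with $0<q\le1/2$, and let $j=\lfloor1/q\rfloor$. For all $N\ge1$ and $d\ge2$,
\[
\frac1q\ \le\ \Opt\ \le\ \frac1q+\frac{1/q-j}{j-1}\ <\ \frac1q+1 .
\]
In particular, $\Opt=1/q$ if $1/q$ is an integer. The upper bound is witnessed by one cell with $j$ writes, which depends neither on $N$ nor on the voter.
\end{theorem}

The writes of this cell form a chain in which the Refuter can make any two neighbours look identical. The voter must treat the two ends differently, and it pays for this at some link.

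\subsection{A bounded number of faults.}

If the number of faults does not grow with $N$, replication does help, but only linearly.

\begin{theorem}\label{thm:bounded}
Under $f$-bounded faults, for all $N,f\ge1$ and $d\ge2$,
\[
\frac{N}{2f(d-1)}+1\ \le\ \Opt\ \le\ \frac{N}{2f(d-1)}+2+\frac1{d-1}.
\]
In particular, no voter masks one fault per step in all two-state modules.
\end{theorem}

The lower bound is attained by drawing $k$ uniformly from $[N+2f(d-1)]$ and voting
\begin{equation}\label{eq:phantom}
\varphi_k(x)=\min\{y\mid n_{\le y}(x)+(2y-1)f\ge k\}.
\end{equation}
This is an order statistic of the replicas together with some fixed phantom votes, as in Moulin's generalized medians~\cite{Moulin}. The upper bound builds on a shifting argument that Mirzakhani and Vondr\'ak~\cite{MV} used for Sperner colourings of a simplex. A voter is not such a colouring: it need not be a function of the histogram of $x$, and it need not satisfy Sperner's boundary condition. We remove both obstacles by sampling the replicas from urns indexed by a slightly larger simplex.

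Rule~\eqref{eq:phantom} may fail even on deterministic modules, and its bound depends on the number of states. A simpler rule avoids both drawbacks. Say that a module has \emph{branching} $b$ if each of its distributions is supported on at most $b$ states.

\begin{proposition}\label{prop:order}
Consider $f$-bounded faults and $N>2f$. Let $W$ output the $k$-th smallest entry of $x$, with $k$ drawn uniformly from $\{f+1,\dots,N-f\}$ at each step. Every module $A$ of branching $1$ satisfies $A\preceq_mA^W$. For $2\le b\le d$, every module $A$ of branching $b$ satisfies
\[
\val(A,A^W)\ge\frac{N-2f}{2f(b-1)},
\]
and no voter guarantees more than this number plus $4$ on all such modules.
\end{proposition}

For $N=2f+1$ this is the median voter. Further replicas should thus be used to randomize the rank.

\subsection{The size of the voter.}

The voter has to be reliable, so it should be small. The voters above may have about $N$ states or more. Far fewer suffice when $N$ is large, because part of the randomness can be extracted from the order of the replicas, even though the Refuter can tamper with it.

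\begin{theorem}\label{thm:size}
There are absolute constants $c_1,c_2>0$ such that, under $f$-bounded faults and for all $N,f,K\ge1$ and $d\ge2$,
\[
c_1\,L(K)\le\Opt_K\le c_2\,L(\max\{K,d\}),\quad\text{where }
L(K)=1+\frac{\min\{N,\,K(\sqrt N+f)\}}{fd}.
\]
In particular, $\Opt_K=\Theta(L(K))$ for $K\ge d$.
\end{theorem}

For fixed $f$ and $d$, the best classical voter therefore guarantees of the order of $\sqrt N$ milestones. The guarantee then grows linearly in $K$, until it saturates at about $\sqrt N$ states. The upper bound combines two facts. By isoperimetry, a function $\varphi_k$ whose output is uncertain is often unstable. By topology, a rule that follows $\mu$ over the whole simplex must somewhere have many uncertain functions at once.

\section{Numerical Evaluation}\label{sec:numbers}

Table~\ref{tab} evaluates Theorems~\ref{thm:red}, \ref{thm:indep} and~\ref{thm:bounded} for a one-bit memory cell. The entries come from the formulas, not from a tool. With deterministic writes, odd $N$ and independent faults, the hazard of majority voting is the probability that more than half of the replicas are exposed. Each additional pair of replicas then roughly triples the value in the table. With randomized writes it adds nothing under independent faults, and about one milestone under $1$-bounded faults.

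\begin{table}[h]
\centering
\begin{tabular}{c@{\qquad}c@{\quad}c@{\qquad}c@{\quad}c}
\toprule
&\multicolumn{2}{c}{$0.1$-independent faults}&\multicolumn{2}{c}{$1$-bounded faults}\\
$N$&deterministic&randomized&deterministic&randomized\\
\midrule
3&35.7&10&$\infty$&$[2.5,\,4.5]$\\
5&116.8&10&$\infty$&$[3.5,\,5.5]$\\
7&366.6&10&$\infty$&$[4.5,\,6.5]$\\
\bottomrule
\end{tabular}
\medskip
\caption{Value of majority voting for deterministic writes, and best guarantee $\Opt$ for randomized writes ($d=2$).}\label{tab}
\end{table}

\section{Related Work}\label{sec:related}

The papers~\cite{CDDP19,CDDP23,CDPD22} evaluate a given implementation, whereas we optimize over all voters. Voter designs are surveyed in~\cite{Flad}. The probabilistic voting of~\cite{Alagoz} weighs the outputs of deterministic circuits by their error probabilities. We know of no earlier bounds on the masking value of replicated probabilistic modules.

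The closest combinatorial result is that of Mirzakhani and Vondr\'ak~\cite{MV}, who found the least number of non-monochromatic cells in a Sperner colouring of the lattice points of a simplex. The shift in Lemma~\ref{lem:shift} is theirs. The urn construction, which makes it apply to arbitrary functions of words, is our addition. The closest statistical result is that of Raskhodnikova et al.~\cite{RSSS}: producing one differentially private sample with error $\alpha$ from an unknown distribution on $[d]$ takes $\Theta(d/(\alpha\varepsilon))$ observations. This has the same shape as Theorem~\ref{thm:bounded}, and their lower bound also exploits outputs outside the support. Privacy, however, constrains the law of the output on all inputs, while stability constrains the output itself, for known coins, on most inputs. Their bounds determine the order of magnitude, and do not concern the size of the sampler.

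In collective coin flipping~\cite{BL} the players produce a fair bit despite corruptions. For deterministic one-round protocols and an adversary who sees the messages before corrupting, there is a barrier of about $\sqrt N$ corruptions~\cite{GKP}, which for bits follows from Harper's inequality~\cite{Harper}. The upper bound for $K=1$ in Theorem~\ref{thm:size} is this known phenomenon. The dependence on $K$ and $d$, and a matching voter for unknown distributions, are what we add. Kopp and Wiltshire-Gordon~\cite{KW} obtain exactly robust sampling when the sources are designed for the target distribution and the faulty ones are independent of the correct ones.

Theorem~\ref{thm:indep} combines the indistinguishability behind Huber's contamination model~\cite{Huber} with a chain argument of the kind used for randomized coordinated attack~\cite{VL}, where random thresholds also appear. Topological lower bounds for stable algorithms are known in replicable learning~\cite{CCMY,DPVV}. In particular, Dixon et al.~\cite{DPVV} bound the number of shared random bits needed to estimate the biases of several coins. Lemma~\ref{lem:radon} follows this line of thought.

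\section{Conclusions and Future Work}\label{sec:concl}

We used stochastic masking games to measure what voting achieves on independently randomized replicas. In the worst case over modules, the exponential gain of NMR under independent faults disappears. Perfect masking of a bounded number of faults becomes a lifetime linear in $N$, and a random order statistic is nearly optimal.

Several questions remain. Theorem~\ref{thm:size} leaves a gap of $O(d/K)$ for $K<d$. Our voters do not see the actions. A voter that saw them and knew the module could simulate it without any replica, but one that sees them and has to learn the module is an interesting intermediate case. Finally, our Refuter knows the state of the voter. Hiding it would require masking games with partial information.

\appendix
\section{Proofs of Properties}

\noindent\textbf{Proof of Theorem~\ref{thm:red}} (reduction to the hazard).
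\begin{proof}
Call a pair $(s,c)$ \emph{good} if $c$ is stable with value $s$, and \emph{bad} otherwise. The initial pair is good. Let $R=(\varphi,p)$. A coupling for $(\mu,\mu^N\otimes p\otimes\beta)$ gives mass at most $\min\{\mu(y),a_y(\mu)\}$ to the good pairs with first component $y$. A configuration is stable with at most one value, so one coupling attains all these bounds: match these masses first, and couple the rest arbitrarily. Hence the largest probability of a good pair is $1-h(R,\mu)$.

(a) At a good pair, the $\Sigma$-transitions of the two states correspond to each other. The Verifier answers each one by its counterpart, with the coupling above. A fault leads from a good pair to a good pair at which no fault is enabled. So the $n$-th milestone is reached with probability at least $(1-h)^{n-1}$, and the sum over $n\ge1$ is $1/h$. If $h=0$, the play never leaves the good pairs.

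(b) We prescribe a Refuter's move at each pair $(s,c)$.
\begin{itemize}
\item If $\vote(c)\ne s$, she plays $\mathtt r_s$ in the module, which has no answer.
\item If the pair is bad and $\vote(c)=s$, she plays a fault that changes the vote.
\item If the pair is good, she plays $\mathtt w_\mu$ with $h((\varphi,p_c),\mu)\ge h$. Only one transition answers it, and the next pair is bad with probability at least $h$.
\end{itemize}
This strategy reaches the error almost surely, so it is fair. It allows an $n$-th milestone with probability at most $(1-h)^{n-1}$. Hence the value is at most $1/h$.

Now take any fair strategy. Almost surely, a play that avoids the error visits bad pairs only finitely often, since otherwise the prescribed moves would lead to the error. It then visits some good pair infinitely often, and the prescribed write is played infinitely often. Each time, a bad pair follows with conditional probability at least $h$. So these plays have probability $0$.

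For the last claim, the minimum and the maximum exist by compactness. One inequality is (a). For the other, a voter has finitely many rules. Put a distribution of maximal hazard for each of them into $P$, and apply (b).
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:bias}} (hazard and bias).
\begin{proof}
For any choice of variants, the law $\nu$ of the vote satisfies $\nu(y)\ge a_y(\mu)$. So its distance $1-\sum_y\min\{\mu(y),\nu(y)\}$ from $\mu$ is at most the hazard. Let $u=\sum_y(\nu(y)-a_y(\mu))$, which is the probability of an unstable configuration. Then also $h(R,\mu)\le\mathit{bias}(R,\mu)+u$.

For each unstable configuration fix two different attainable votes. A uniformly random $T\subseteq S$ separates them with probability $1/2$. So for some $T$, steering the vote into $T$ whenever possible, and steering it out of $T$ whenever possible, give probabilities of $T$ that differ by at least $u/2$. One of them differs from $\mu(T)$ by at least $u/4$. Hence $u\le4\,\mathit{bias}(R,\mu)$.
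\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:indep}} (independent faults).
\begin{proof}
The rule that outputs $x_1$ has $a_y(\mu)=(1-q)\mu(y)$, so its hazard is $q$. This gives the lower bound.

Let $\mu_t=t\Delta_1+(1-t)\Delta_2$. Fix a rule $R$, and let $g(t)$ be the probability that $\varphi_k(X)=1$ when $k\sim p$ and $X\sim\mu_t^N$. Overwriting all exposed replicas with $2$ turns $\mu_t^N$ into $\mu_{(1-q)t}^N$. Overwriting them with $1$ turns it into $\mu_{(1-q)t+q}^N$. Neither changes the vote of a stable configuration, so
\[
a_1(\mu_t)\le g((1-q)t),\qquad a_2(\mu_t)\le1-g((1-q)t+q).
\]
Let $t_i=iq/(1-q)$ for $0\le i<j$. These numbers lie in $[0,1]$ because $jq\le1$. We obtain
\[
1-h(R,\mu_{t_i})\le\min\{t_i,\,g(iq)\}+\min\{1-t_i,\,1-g((i+1)q)\}.
\]
Bound the first minimum by $t_0=0$ for $i=0$, and the second by $1-t_{j-1}$ for $i=j-1$. In all other cases use the term containing $g$. These terms cancel in the sum over $i$, which gives $\sum_ih(R,\mu_{t_i})\ge t_{j-1}$. So some $\mu_{t_i}$ has hazard at least $t_{j-1}/j$. By Theorem~\ref{thm:red}(b), the value of every voter on $\Cell(\{\mu_{t_0},\dots,\mu_{t_{j-1}}\})$ is at most
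\[
\frac{j}{t_{j-1}}=\frac{j(1/q-1)}{j-1}=\frac1q+\frac{1/q-j}{j-1}.
\]
The last fraction is less than $1$, since $j\ge2$.
\end{proof}

From now on faults are $f$-bounded. Let $I_{k,y}$ be the set of words $x$ such that $\varphi_k$ equals $y$ on the ball of radius $f$ around $x$. Two words at distance at most $2f$ have intersecting balls. Hence
\begin{equation}\label{eq:sep}
\text{for $y\ne z$, words in $I_{k,y}$ and $I_{k,z}$ are at distance more than $2f$.}
\end{equation}

\begin{lemma}\label{lem:shift}
Let $2\le b\le d$. For every rule $R$ there is $\mu\in\Dist([b])$ with
\[
\frac1{h(R,\mu)}\le1+\frac{N+2fb}{2f(b-1)}=\frac N{2f(b-1)}+2+\frac1{b-1}.
\]
\end{lemma}
\begin{proof}
Let $\lambda=2f$ and $M=N+b\lambda$. Let $H_n$ be the set of vectors of $b$ non-negative integers with sum $n$, so that $|H_n|=\binom{n+b-1}{b-1}$. The \emph{urn} of a vector $u$ contains $\max\{u_y-\lambda,0\}$ balls of each colour $y\in[b]$. For $u\in H_M$ it contains at least $N$ balls. Let $X(u)$ be the word of colours obtained by drawing $N$ balls without replacement, and let $T(u)=\{y\mid u_y\ge\lambda\}$, which is not empty. Finally, let $\sigma=\min_{\mu\in\Dist([b])}(1-h(R,\mu))$.

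\smallskip
\emph{Step 1: the urns simulate independent replicas.}
Let $U$ be uniform on $H_M$. Condition on $T(U)=T$ and on the entries $U_y$ with $y\notin T$. The urn of $U$ is then uniform among all urns with colours in $T$ and a fixed number $n\ge N$ of balls. On the other hand, draw $\mu$ uniformly from the simplex $\Dist(T)$, and then take $n$ independent samples from $\mu$. By Dirichlet's integral all histograms are equally likely, and given the histogram, so are all orders. Hence the conditional law of $X(U)$ is the average of $\mu^N$ over $\mu\in\Dist(T)$.

Each such $\mu$ satisfies $\sigma\le\sum_{y\in T}a_y(\mu)$. Averaging over $\mu$ and over the conditioning gives
\[
\sigma\le\sum_kp(k)\sum_{y\in[b]}\Pr[\,y\in T(U),\ X(U)\in I_{k,y}\,].
\]
The vectors $u\in H_M$ with $y\in T(u)$ are exactly the vectors $v+\lambda\mathbf e_y$ with $v\in H_{M-\lambda}$, where $\mathbf e_y$ is the $y$-th unit vector. Therefore
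\begin{equation}\label{eq:shift}
\sigma\le\frac1{|H_M|}\sum_kp(k)\sum_{v\in H_{M-\lambda}}\ \sum_{y\in[b]}\Pr[X(v+\lambda\mathbf e_y)\in I_{k,y}].
\end{equation}

\emph{Step 2: the innermost sum is at most $1$.}
Fix $v$. The urn of $v+\lambda\mathbf e_y$ is the urn of $v$ with $j_y=\min\{v_y,\lambda\}$ further balls of colour $y$. We couple the $b$ words by reservoir sampling~\cite{Vitter}. Add $j_*=\min_yj_y$ blank balls to the urn of $v$. It now has at least $N$ balls, and we draw a uniform ordered sample of $N$ distinct balls. Then add blank balls one by one, until there are $\lambda$ of them. When the urn grows to $n$ balls, with probability $N/n$ the new ball replaces a uniformly chosen entry of the sample.

The sample stays uniform. Indeed, a given sample without the new ball survives with probability $(n-N)/n$. A given sample with the new ball arises from $n-N$ old samples, each with probability $1/n$.

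So the sample at the stage with $j_y$ blanks, with the blanks painted $y$, has the law of $X(v+\lambda\mathbf e_y)$. At most $j_*$ positions are blank initially, and at most $\lambda-j_*$ positions are replaced later. All $b$ words agree at the other positions, so their pairwise distances are at most $\lambda$. By~\eqref{eq:sep}, the $b$ events in the innermost sum are disjoint under this coupling.

\smallskip
\emph{Step 3: counting.}
By~\eqref{eq:shift} and Step 2,
\[
\frac1\sigma\ge\frac{|H_M|}{|H_{M-\lambda}|}=\prod_{n=M-\lambda+1}^{M}\Big(1+\frac{b-1}n\Big)\ge1+\frac{\lambda(b-1)}M .
\]
Equivalently, $1/(1-\sigma)\le1+M/(\lambda(b-1))$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:bounded}} (bounded faults).
\begin{proof}
The upper bound follows from Theorem~\ref{thm:red} and Lemma~\ref{lem:shift} with $b=d$. For the lower bound take rule~\eqref{eq:phantom}. Faults change each $n_{\le y}(x)$ by at most $f$. So $x\in I_{k,y}$ whenever
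\[
n_{\le y-1}(x)+2f(y-1)<k\le n_{\le y}(x)+2f(y-1).
\]
These are $n_y(x)$ values of $k$, all in $[N+2f(d-1)]$. It follows that $a_y(\mu)\ge N\mu(y)/(N+2f(d-1))$. The hazard is thus at most $2f(d-1)/(N+2f(d-1))$ at every $\mu$, and Theorem~\ref{thm:red}(a) applies.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:order}} (random order statistics).
\begin{proof}
The $k$-th smallest entry of a variant lies between the $(k-f)$-th and the $(k+f)$-th smallest entries of $x$. So $x\in I_{k,y}$ for at least $n_y(x)-2f$ values of $k$, and
\[
a_y(\mu)\ge\frac{N\mu(y)-2f}{N-2f}.
\]
The right-hand side is at most $\mu(y)$. Summing over a support of size at most $b$ shows that the hazard is at most $2f(b-1)/(N-2f)$. Theorem~\ref{thm:red}(a) gives the first two claims. The cells obtained from Lemma~\ref{lem:shift} and Theorem~\ref{thm:red}(b) have branching $b$, and the two bounds differ by $2+2/(b-1)\le4$.
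\end{proof}

For Theorem~\ref{thm:size}, let $\gamma=\min\{1,f/\sqrt N\}$. We use three known results.
\begin{enumerate}[(i)]
\item There is an absolute constant $C_0$ such that every $G:\{-1,1\}^N\to\mathbb R$ satisfies $\Exp|G-\Exp G|\le C_0\,\Exp|\nabla G|$ under the uniform distribution~\cite{BELP,Tal}. Here $|\nabla G|(\omega)^2$ is the sum of $(G(\omega)-G(\omega'))^2$ over the $N$ neighbours $\omega'$ of $\omega$.
\item Every continuous map $\Dist([d])\to\mathbb R^{d-2}$ identifies two distributions with disjoint supports (the topological Radon theorem~\cite{BB}).
\item Every finite simplicial complex of dimension at most $D$ embeds in $\mathbb R^{2D+1}$~\cite{Mat}.
\end{enumerate}

\begin{lemma}\label{lem:iso}
Let $\varphi:S^N\to S$ and $X\sim\mu^N$. Let $u$ be the probability that $\varphi$ is not constant on the ball of radius $f$ around $X$. Then
\[
1-\max_y\Pr[\varphi(X)=y]\le C_1u/\gamma,\qquad\text{where }C_1=4(1+C_0).
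\]
\end{lemma}
\begin{proof}
Fix $T\subseteq S$, and let $t=\Pr[\varphi(X)\in T]$. Let $g(x)$ be the minimum of $f$ and the distance from $x$ to $\varphi^{-1}(S\setminus T)$. Then $g$ is $1$-Lipschitz. If $\varphi$ is constant on the ball around $x$, then $g$ takes the same value at $x$ and at all its neighbours. This value is $f$ if $\varphi(x)\in T$, and $0$ otherwise.

Let $X'$ be an independent copy of $X$. For a uniform $\omega\in\{-1,1\}^N$, let $X^\omega$ take its $i$-th entry from $X$ if $\omega_i=1$, and from $X'$ otherwise. The pair $(X^\omega,X^{-\omega})$ has the law of $(X,X')$. For fixed $X$ and $X'$, apply (i) to $G(\omega)=g(X^\omega)$. Its gradient has length at most $\sqrt N$, and it vanishes if $\varphi$ is constant on the ball around $X^\omega$. Therefore
\[
2f(t-u)(1-t)\le\Exp|g(X)-g(X')|=\Exp|G(\omega)-G(-\omega)|\le2C_0\sqrt N\,u .
\]
So $t(1-t)\le(1+C_0\sqrt N/f)u\le(1+C_0)u/\gamma$. The average of $t(1-t)$ over all $T\subseteq S$ is $\frac14\Pr[\varphi(X)\ne\varphi(X')]$, which is at least $\frac14(1-\max_y\Pr[\varphi(X)=y])$.
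\end{proof}

\begin{lemma}\label{lem:radon}
Every rule $R$ of size $K$ satisfies $\max_\mu h(R,\mu)\ge\frac{\gamma}{32C_1}\min\{1,d/K\}$.
\end{lemma}
\begin{proof}
Let $h=\max_\mu h(R,\mu)$ and $\varepsilon=C_1h/\gamma\ge h$. If $\varepsilon\ge d/(32K)$ we are done. So assume that $D=\lfloor8\varepsilon K\rfloor<d/4$.

Let $g_{k,y}(\mu)=\Pr[\varphi_k(X)=y]$ for $X\sim\mu^N$. Call $k$ \emph{uncertain at $\mu$} if $\max_yg_{k,y}(\mu)<3/4$. An unstable configuration has probability at most $h$, so Lemma~\ref{lem:iso} gives $\sum_kp(k)(1-\max_yg_{k,y}(\mu))\le\varepsilon$. Hence the indices that are uncertain at $\mu$ have total probability at most $4\varepsilon$. Call $k$ \emph{heavy} if $p(k)\ge1/(2K)$. The heavy indices have total probability at least $1/2$, and at each $\mu$ at most $D$ of them are uncertain.

Let $\psi(t)=\min\{1,\max\{0,4t-2\}\}$, and consider the continuous map
\[
\Psi(\mu)=\big(\psi(g_{k,y}(\mu))\big)_{k\text{ heavy},\ y\in S}
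\]
into a unit cube. A coordinate lies strictly between $0$ and $1$ only if $1/2<g_{k,y}(\mu)<3/4$. This happens for at most one $y$ for each $k$, and only if $k$ is uncertain. So $\Psi$ maps into the union of the faces of dimension at most $D$.

There are $\mu$ and $\mu'$ with disjoint supports and $\Psi(\mu)=\Psi(\mu')$. For $D=0$ this holds because $\Psi$ is constant. For $D\ge1$ we have $2D+1\le4D-1\le d-2$, and it follows from (iii) and (ii).

The heavy indices that are not uncertain at $\mu$ have total probability at least $1/2-4\varepsilon$. Each such $k$ has a state $y$ with $g_{k,y}(\mu)\ge3/4$. Since $\Psi(\mu)=\Psi(\mu')$, also $g_{k,y}(\mu')\ge3/4$. This $y$ is outside $\Supp(\mu)$ or outside $\Supp(\mu')$. The hazard at a distribution is at least the probability of a vote outside its support, so
\[
2\varepsilon\ge h(R,\mu)+h(R,\mu')\ge\tfrac34\big(\tfrac12-4\varepsilon\big).
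\]
Thus $\varepsilon\ge3/40>1/32$.
\end{proof}

The matching voter needs two estimates. Let $\theta(u)=\arcsin\sqrt u$ for $u\in[0,1]$. For an integer $j$, let $G_m(j)$ be the probability of at most $j$ heads in $m$ fair tosses. Let $\xi_k=\sin^2(\pi k/(2K))$ and $\ell_k(v)=(1-v)\xi_{k-1}+v\xi_k$.

\begin{lemma}\label{lem:arcsine}
\begin{enumerate}[(a)]
\item For $m\ge1$ and all $j$, $\theta(G_m(j))-\theta(G_m(j-1))\le4/\sqrt m$.
\item For $k\in[K]$ and $v,v'\in[0,1]$, $|\theta(\ell_k(v))-\theta(\ell_k(v'))|\le\frac\pi K|\theta(v)-\theta(v')|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The increments at $j$ and $m-j$ are equal, so let $0\le j\le m/2$. Then $G_m(j)\le3/4$. Let $r=G_m(j)-G_m(j-1)$, and let $J$ be the number of heads. Induction on $j$ gives $\sum_{i\le j}(m-2i)\binom mi=(m-j)\binom mj$. By Cauchy--Schwarz,
\[
\tfrac m2\,r\le(m-j)\,r=\Exp[(m-2J)\mathbf 1_{J\le j}]\le\sqrt{m\,G_m(j)}.
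\]
So $\sqrt{G_m(j)}-\sqrt{G_m(j-1)}\le r/\sqrt{G_m(j)}\le2/\sqrt m$. The derivative of $\arcsin$ is at most $2$ on $[0,\sqrt3/2]$.

(b) Let $u=\ell_k(v)$ with $0<v<1$. Then $u\ge v\xi_k$ and $1-u\ge(1-v)(1-\xi_{k-1})$. Put $s=\theta(\xi_{k-1})$ and $t=\theta(\xi_k)$, so that $t-s=\pi/(2K)$. The derivative of $\theta(u)$ with respect to $\theta(v)$ is
\[
(\xi_k-\xi_{k-1})\sqrt{\frac{v(1-v)}{u(1-u)}}\le\frac{\sin(t-s)\sin(t+s)}{\sin t\,\cos s}\le2\sin(t-s)\le\frac\pi K,
\]
where we used $\sin s\cos t\le\sin t\cos s$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\rho=f/N+\gamma/K$. There is a rule of size $K$ whose hazard is $O(d\rho)$ at every $\mu$.
\end{lemma}
\begin{proof}
The case $N=1$ is trivial. Otherwise we may ignore one replica and assume that $N$ is even, which changes $\rho$ by a factor of at most $2$. We may also assume $\rho<1/4$.

\smallskip
\emph{The rule.} As in von Neumann's extractor~\cite{vN51}, split $x$ into the pairs $(x_{2i-1},x_{2i})$. Let $\alpha$ be the number of strictly increasing pairs, $\delta$ the number of strictly decreasing pairs, and $m=\alpha+\delta$. Let $u_k(x)$ be the point of $[2\rho,1-2\rho]$ closest to $\ell_k(G_m(\alpha))$. With $F_y(x)=n_{\le y}(x)/N$, define
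\[
p(k)=\xi_k-\xi_{k-1},\qquad\varphi_k(x)=\min\{y\mid F_y(x)\ge u_k(x)\}.
\]

\emph{An exact sample.} Let $X\sim\mu^N$ and $k\sim p$. From now on $\alpha$, $\delta$, $m$ and $F_y$ refer to $X$. Draw $V$ uniformly from $[G_m(\alpha-1),G_m(\alpha)]$, and let $U=\ell_k(V)$. Condition on the unordered contents of each pair. This determines $m$ and all $F_y$, and makes $\alpha$ the number of heads in $m$ fair tosses. So $V$, and hence $U$, is uniform on $[0,1]$ and independent of $(m,F_1,\dots,F_d)$. It follows that $Y=\min\{y\mid F_y\ge U\}$ has law $\mu$. Since $\min\{\mu(y),a_y(\mu)\}\ge\Pr[Y=y,\ X\in I_{k,y}]$, the hazard is at most the probability that some variant $x'$ of $X$ has $\varphi_k(x')\ne Y$.

\smallskip
\emph{The effect of faults.} The number $G_{\alpha+\delta}(\alpha)$ is the probability of at most $\alpha$ heads, or equivalently of at least $\delta$ tails, in $\alpha+\delta$ tosses. So it is non-increasing in $\delta$ and non-decreasing in $\alpha$. Faults change $\alpha$ and $\delta$ by at most $f$ each. Hence the value of this number for a variant $x'$ lies in $[G_m(\alpha-f),G_m(\alpha+f)]$, as does $V$.

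Suppose that $U\in[2\rho,1-2\rho]$, which fails with probability $4\rho$. Moving a point into this interval only brings it closer to $U$. So Lemma~\ref{lem:arcsine} gives
\[
|\theta(u_k(x'))-\theta(U)|\le\eta,\qquad\text{where }\eta=\frac{8\pi}K\min\{1,f/\sqrt m\}.
\]
If $\varphi_k(x')\ne Y$, then for some $y<d$ exactly one of $F_y(x')\ge u_k(x')$ and $F_y\ge U$ holds. As $|F_y(x')-F_y|\le f/N\le\rho$, some $z$ between $U$ and $u_k(x')$ satisfies $|z-F_y|\le\rho$. Let $g_y=\min\{F_y,1-F_y\}$. Since $z\in[2\rho,1-2\rho]$, we have $g_y\ge\rho$ and $z(1-z)\le2g_y$. Taylor's formula for $\sin^2$ gives $|U-z|\le2\eta\sqrt{z(1-z)}+\eta^2$. Therefore
\begin{equation}\label{eq:window}
g_y\ge\rho\qquad\text{and}\qquad|U-F_y|\le\rho+2\eta\sqrt{2g_y}+\eta^2 .
\end{equation}
It remains to show that~\eqref{eq:window} has probability $O(\rho)$ for each $y<d$.

\smallskip
\emph{Many unequal pairs.} Suppose that $m\ge Ng_y/4$ and $g_y\ge\rho$. Then $\eta\sqrt{g_y}\le16\pi\gamma/K\le16\pi\rho$, and so $\eta^2\le(16\pi)^2\rho$. Thus~\eqref{eq:window} confines $U$ to an interval of length $O(\rho)$ determined by $m$ and $F_y$. By independence, this case has probability $O(\rho)$.

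\smallskip
\emph{Few unequal pairs.} Condition on $F_y$, with $r=Ng_y>0$. Mark the smaller of the two groups of entries $\le y$ and $>y$, taking the first in case of a tie. The $r\le N/2$ marked entries occupy a uniformly random set of positions. Let $Z$ count the pairs with two marked entries, so that $m\ge r-2Z$. The indicators summed in $Z$ have non-positive covariances, so
\[
\mathrm{Var}\,Z\le\Exp Z\le\frac{r^2}{2N}\le\frac r4 .
\]
If $m<r/4$, then $Z-\Exp Z>r/8$. By Chebyshev's inequality this has probability at most $32/N\le32\rho$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:size}} (size of the voter).
\begin{proof}
We use the formula for $\Opt_K$ in Theorem~\ref{thm:red}, and note that $1/\gamma=\Theta((\sqrt N+f)/f)$. Hazards are at most $1$, so $\Opt_K\ge1$. By Lemma~\ref{lem:small}, $\Opt_K$ is also at least a constant times $\min\{N/(fd),K/(d\gamma)\}$. This proves the lower bound. Theorem~\ref{thm:bounded} gives $\Opt_K\le N/(fd)+3$, and Lemma~\ref{lem:radon} gives $\Opt_K=O(\max\{K,d\}/(d\gamma))$. This proves the upper bound.
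\end{proof}

\end{document}
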